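# The Order of Time Discretisation for Continuous-Time Robust Markov Decision Processes Is 1/log d

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for continuous-time robust Markov decision processes (RMDPs) act on a time grid, so their guarantees depend on how much robust performance the grid loses. Without an adversary, the loss is at most a dimension-free power of the time step $h$. With an adversary and a controlled, possibly degenerate diffusion, it is governed by monotone schemes for degenerate nonconvex Isaacs equations, whose rate of convergence is a long-standing problem. This paper determines the optimal order up to absolute constants: in state dimension $d$, the worst-case error is $h^{\Theta(1/\log d)}$. The upper bound needs only bounded Lipschitz data and follows from a quantitative theorem on sums. The lower bound holds even with scalar noise, no drift and state-independent dynamics. Consequently, $\varepsilon^{-\Theta(\log d)}$ time steps are sufficient, and in the worst case necessary, for an $\varepsilon$-optimal robust policy.

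## 1 Introduction

RMDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) evaluate a policy against the least favourable dynamics in an uncertainty set. Veeravalli, Bossens and Nitanda (2026) developed policy gradient methods for continuous-time RMDPs (CT-RMDPs), including diffusions that depend on both the policy and the adversary. Their double-loop analysis works with a discretised RMDP, and their discretisation bound concerns one fixed Lipschitz policy.

To transfer an optimality guarantee to continuous time, one must instead compare the two *optimal* robust values. Optimal policies need not be regular. The usual remedy, smoothing the value function, requires a convex or concave Hamiltonian, and the robust Hamiltonian is neither.

The contributions of this paper are as follows.

- **Upper bound.** The Euler and sample-and-hold RMDPs have error $O(h^{c/\log d})$, with $c$ absolute. No ellipticity or convexity is assumed, and the result covers general monotone schemes (Theorem 1).
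- **Matching lower bound.** The order cannot exceed $C/\log d$, with $C$ absolute (Theorem 2).
- **A quantitative theorem on sums.** The test paraboloids of the Jensen–Ishii lemma can be chosen to be valid on balls of polynomial radius, with exponent logarithmic in the dimension (Theorem 3 and Corollary 2).

## 2 Related work

### 2.1 Discretisation in control and RL

For degenerate controlled diffusions without an adversary, Krylov (1999) proved order $1/6$ for piecewise constant policies, and Jakobsen, Picarelli and Reisinger (2019) proved order $1/4$. Barles and Jakobsen (2007) treat general monotone schemes. These orders are dimension-free and rely on convexity. Pham, Zhang and Zhu (2026) study the discretisation of regularised, non-robust RL.

### 2.2 Robust control and Isaacs equations

Deterministic games admit order $1/2$ (Souganidis, 1985). For second-order equations, Barles and Souganidis (1991) proved convergence without a rate.

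The closest earlier work is Caffarelli and Souganidis (2008), who obtained an algebraic rate under uniform ellipticity. The idea of testing on balls of a prescribed radius is theirs. The later results of Turanova (2015), Krylov (2015) and Salgado and Zhang (2019) also need uniform ellipticity. For degenerate equations, Jakobsen (2004, 2006) treats dimension one and obstacle problems. We know of no published rate for the general degenerate case.

Several of our tools are borrowed. Sup-convolution and linear tilting come from Jensen (1988) and Crandall, Ishii and Lions (1992). The use of the log-Laplace transform in Lemma 1 follows Klartag (2006). The lower bound uses a stochastic target game in the spirit of Soner and Touzi (2002), and tests forecasts by betting against them as in Shafer and Vovk (2001).

## 3 Preliminaries

### 3.1 General notations

We write $B_\rho$ for the closed ball about the origin, $M[x]=x^\top Mx$, and $|\cdot|$ for norm, volume or cardinality. A function $u$ is $M$-semiconvex if $u+\frac12M[\cdot]$ is convex. A vector $\xi$ is a supergradient of $u$ at $x$ if $u(x+z)\le u(x)+\xi\cdot z+o(|z|)$.

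A centred ellipsoid $E$ has norm $\|\cdot\|_E$ and polar $E^\circ$. By John's theorem, every convex body in $\mathbb R^n$ lies between $z+E$ and $z+nE$ for some $z,E$, with $z=0$ if the body is symmetric.

Constants $c,C$ may depend on the dimension unless they are called absolute.

### 3.2 Continuous-time setting

The agent chooses $a_t\in\mathcal U$. The adversary observes it and chooses $\xi_t\in\Xi$. The state in $\mathbb R^d$ and the cost are
$$dX_t=b(t,X_t,a_t,\xi_t)\,dt+\sigma(t,X_t,a_t,\xi_t)\,dW_t,\qquad \mathbf E\Big[\int_0^T r(t,X_t,a_t,\xi_t)\,dt+R(X_T)\Big].$$

**Assumption 1.** $\mathcal U$ and $\Xi$ are compact metric spaces. The functions $b,\sigma,r,R$ are continuous, bounded by $L$, and $L$-Lipschitz in $(t,x)$. For $\sigma$ we use the Frobenius norm.

The optimal robust value $V$ is the unique bounded uniformly continuous viscosity solution of
$$\partial_tV+F(t,x,DV,D^2V)=0,\qquad V(T,\cdot)=R,$$
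where
$$F(t,x,p,X)=\min_a\max_\xi\big\{r+b\cdot p+\tfrac12\operatorname{tr}(\sigma\sigma^\top X)\big\}.$$
This equation has a comparison principle, and $V$ is Lipschitz in $x$ and $\frac12$-Hölder in $t$, with constants depending on $d,T,L$ (Fleming and Souganidis, 1989; Crandall et al., 1992).

### 3.3 Discretised RMDPs

Let $T/h$ be an integer and $V_h(T,\cdot)=R$. The *Euler RMDP* has value
$$V_h(t,x)=\min_a\max_\xi\big\{hr+\mathbf E\,V_h(t+h,x+hb+\sigma W_h)\big\}.$$
In the *sample-and-hold RMDP*, the action is held while the adversary acts continuously:
$$V_h(t,x)=\min_a\sup_{\xi(\cdot)\text{ adapted}}\mathbf E\Big[\int_t^{t+h}r\,ds+V_h(t+h,X_{t+h})\,\Big|\,X_t=x\Big].$$

**Definition 1 ($\varepsilon$-solution).** Let $u$ be bounded and continuous on a closed subset of $[0,T]\times\mathbb R^d$, with $u=R$ where $t=T$. For smooth $\varphi$ on $\mathbb R^{1+d}$, put $[\varphi]=1+\max_{1\le j\le3}\|D^j_{t,x}\varphi\|_\infty$. We call $u$ an $\varepsilon$-solution if
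$$\partial_t\varphi+F(t,x,D\varphi,D^2\varphi)\ge-\varepsilon[\varphi]$$
at every global maximum of $u-\varphi$ with $t<T$, and the left side is at most $\varepsilon[\varphi]$ at every such global minimum.

Both versions of $V_h$ are $C\sqrt h$-solutions. Indeed, their Bellman operators are monotone and commute with constants. By Taylor's or Itô's formula, they send $\varphi(t+h,\cdot)$ to $\varphi+h(\partial_t\varphi+F)+O(h^{3/2}[\varphi])$.

## 4 Discretisation analysis

**Theorem 1 (Upper bound).** There is an absolute $c_0>0$ such that, under Assumption 1, every $\varepsilon$-solution satisfies
$$|u-V|\le C\varepsilon^{c_0/\log(2d)},$$
where $C$ depends only on $d,T,L$ and $\sup|u|$.

**Theorem 2 (Lower bound).** Let $m\ge0$ be an integer, $d\ge2\cdot100^m$ and $T=1$. There are $L,c>0$, depending only on $m$, with the following property. For every sufficiently small time step $h$, some CT-RMDP satisfying Assumption 1 has a state $x_0$ with
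$$V(0,x_0)=0,\qquad V_h(0,x_0)\ge c\,h^{9/(4m+18)}$$
for both discretisations. In this CT-RMDP, $W$ is scalar, $b=0$, $R=0$, $\Xi$ is finite, and $\sigma$ does not depend on $(t,x)$.

For either discretisation, let $\alpha_d$ be the supremum of the $\alpha$ for which $|V_h-V|\le C(d,T,L,\alpha)h^\alpha$ holds under Assumption 1. Taking $m=\lfloor\log_{100}(d/2)\rfloor$ gives our main conclusion.

**Corollary 1 (Optimal order).** There are absolute $c,C>0$ such that for all $d\ge2$,
$$\frac c{\log d}\le\alpha_d\le\frac C{\log d}.$$

Thus, for small $\varepsilon$, an $\varepsilon$-optimal policy of the sample-and-hold RMDP with $\varepsilon^{-O(\log d)}$ steps is $2\varepsilon$-optimal in continuous time. With $\varepsilon^{-c\log d}$ steps, no such policy need exist, whichever algorithm is used.

## 5 Upper bound

### 5.1 Separation by paraboloids

**Definition 2 (Pairs).** Functions $u,v$ on the open unit ball of $\mathbb R^n$ form a $(\Lambda,D)$-pair if:

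1. $u(0)=v(0)$ and $u-v\le-|x|^2$;
2. $u$ and $-v$ are $\Lambda I$-semiconvex;
3. for some quadratic form $Q$ and symmetric matrix $M$ with $\det M\le D$, both $u-Q$ and $Q-v$ are $M$-semiconvex.

The second difference of $u-v$ at $0$ shows that $M\succeq I$. Condition 2 implies condition 3 with $D=\Lambda^n$.

Since $u\le v$ touch at $0$, they have a common gradient there. After subtracting an affine function, we may therefore assume $|u|,|v|\le\Lambda|x|^2/2$. Both are then $C\Lambda$-Lipschitz on $B_{3/4}$.

**Definition 3 (Separation).** A pair is $\delta$-separated if there are points $x,y$, vectors $p,q$ and one symmetric matrix $X$ such that
$$u(x+z)\le u(x)+p\cdot z+\tfrac12X[z],\qquad v(y+z)\ge v(y)+q\cdot z+\tfrac12X[z]$$
for $|z|<\delta$, with both balls inside the domain. One pair *reduces at cost $\lambda$* to another if $\delta$-separation of the second implies $\lambda\delta$-separation of the first.

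Separation is unaffected by translating $u$ and $v$ independently, adding affine functions, adding a common quadratic form, or multiplying both by a positive number.

**Theorem 3 (Separation at polynomial scale).** There is an absolute $C_0$ such that every $(\Lambda,D)$-pair is $c\Lambda^{-C_0\log(2n)}$-separated.

The proof shrinks $\log D$ by a constant factor at a cost that is a fixed power of $\Lambda$. Going from $D=\Lambda^n$ to $D=\Lambda^{1/2}$ then takes $O(\log n)$ steps.

Let $\Lambda$ be large in terms of $n$. Put $\rho=\Lambda^{-2}$, $s=\Lambda^{-6}$ and
$$g_e(x)=u(x+e/2)-v(x-e/2)+\tfrac12|x|^2,\qquad |x|\le\tfrac12,\quad |e|\le\rho.$$

**Lemma 1 (Thin contact sets).** Let $f$ be continuous on $B_{1/4}$ and a pointwise maximum of functions $y\mapsto g_e(y-e/2)+\text{affine}(y)$. Let $Z$ be the set of points that maximise $f(y)+q\cdot y$ for some $q\in B_{\rho_1}$. If $Z\subset B_{1/5}$ and $|Z+B_s|\le\theta|B_{\rho_1}|$, then $(u,v)$ reduces at cost $\Lambda^{-7}$ to a $(C\Lambda,C\theta D)$-pair.

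**Proof:** See Appendix A.1. ∎

The next lemma is abstract. Let $H$ be continuous on $B_1\subset\mathbb R^N$ with $|H|\le1$, let $\tau\in(0,1)$, and let $\mathcal A$ be a finite set of labels. Suppose that $\mathcal R\subset B_1\times\mathbb R^N\times\mathcal A$ satisfies
$$(w,\zeta,a),\,(w',\zeta',a)\in\mathcal R\quad\Longrightarrow\quad(\zeta-\zeta')\cdot(w-w')\le\tau.\tag{1}$$
A *kernel* is a proper lower semicontinuous convex function $\Psi$ with compact domain. For an ellipsoid $\mathcal E$ with $\mathcal E+\operatorname{dom}\Psi\subset B_1$, define
$$H_t(z)=\max_w\{H(w)+t\cdot w-\Psi(w-z)\},\qquad z\in\mathcal E,\quad t\in B_\tau.$$
Say that $(z,\xi)$ *carries* $a$ if $z\in\operatorname{int}\mathcal E$ and, for some $t$, the vector $\xi$ is a supergradient of $H_t$ at $z$ and some maximiser $w$ has $(w,\xi-t,a)\in\mathcal R$. Let $\mathcal L(\Psi,\mathcal E)$ be the set of carried labels.

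**Lemma 2 (Flat ellipsoids).** For every $\gamma\in(0,1)$ there are $\Psi$, $\mathcal E$ and an affine function $\ell$ such that $\mathcal E$ contains a ball of radius $c\tau^{1/2+\gamma}$ and
$$|H_0-\ell|\le C\tau\ \text{ on }\mathcal E,\qquad|\mathcal L(\Psi,\mathcal E)|\le C\tau^{-\gamma}|\mathcal E|\,|\mathcal A|.$$
The constants depend only on $N$ and $\gamma$.

**Proof:** See Appendix A.2. ∎

**Lemma 3 (Reduction step).** For $\Lambda\ge\Lambda_0(n)$ and $\theta\in(0,1]$, every $(\Lambda,D)$-pair reduces at cost $\Lambda^{-13}$ to a $(C\Lambda,D')$-pair with
$$D'=C\max\{\theta D,\ \theta^{-12}\Lambda^{1/10}\}.$$

**Proof:** Put $\tau=\rho^2$ and $\rho_1=\rho^{1+3\gamma}$, where $\gamma=\gamma(n)$ is small. The symbols $\lesssim,\gtrsim$ hide factors $C\Lambda^{O(n\gamma)}$. If Lemma 1 applies, we are done. We may therefore assume that every set $Z\subset B_{1/5}$ of the form considered there satisfies
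$$|Z+B_s|>\theta|B_{\rho_1}|.\tag{2}$$

*Step 1: Labels.* On the ellipsoid $\mathcal B=\{(p,e):|20p|^2+|e/\rho|^2\le1\}$, set
$$H(p,e)=\max_{|x|\le1/2}\{g_e(x)+p\cdot x\}.$$
Since $|g_e-g_0|\le C/\Lambda$ and $g_0\le-|x|^2/2$, we have $|H|\le1$, and every maximiser $x$ lies in $B_{1/8}$.

Put $y=x+e/2$. Maximality and semiconvexity show that $u$ and $v$ are differentiable at $y$ and $y-e$ respectively, that $Dv(y-e)=Du(y)+x+p$, and that
$$|u(y+z)-u(y)-Du(y)\cdot z|\le\Lambda|z|^2/2\qquad(|z|\le1/4).$$
Comparing two such expansions gives $|Du(y)-Du(y')|\le C\Lambda s$ whenever $|y-y'|\le Cs$.

The function $(p',e')\mapsto g_{e'}(x)+p'\cdot x$ touches $H$ from below. Hence any supergradient of $H$ at $w=(p,e)$ equals
$$\zeta=\big(x,\ Du(y)+(x+p)/2\big).$$

Let $\mathcal A$ be the grid cubes of side $s$ that meet $B_{1/4}$. Let $\mathcal R$ consist of all such $(w,\zeta)$, labelled by the cube containing $y$. For two triples with the same label, substituting $x=y-e/2$ gives
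$$\Delta\zeta\cdot\Delta w=\Delta y\cdot\Delta p+\big(\Delta(Du)+\Delta y/2\big)\cdot\Delta e-|\Delta e|^2/4\le C\Lambda s\le\tau,$$
where $\Delta$ denotes the difference between the triples. This is (1).

Apply Lemma 2 in coordinates that make $\mathcal B$ the unit ball, and return to the original coordinates. We obtain $\Psi$, $\ell$ and $\mathcal E=z_0+E$ with
$$E\supset B_{\Lambda^{-5}},\qquad E\supset B_{8\rho_1}\times\{0\},\qquad s^n|\mathcal L|\lesssim|E|/\rho^n.$$
The admissible tilts $t$ include $(0,q/2)$ for $|q|\le\rho_1$.

*Step 2: The ellipsoid is large.* With a large constant $C_1$, define
$$f(y)=\max_{z\in z_0+E/2,\ w=(p,e)}\big\{g_e(y-e/2)+p\cdot(y-e/2)-\Psi(w-z)-\ell(z)-C_1\tau\|z-z_0\|_E^2\big\}.$$
For $|q|\le\rho_1$, maximising first over $y\in B_{1/4}$ and then over $w$ gives
$$\max_y\{f(y)+q\cdot y\}=\max_{z\in z_0+E/2}\big\{H_{(0,q/2)}(z+(q,0))-\ell(z)-C_1\tau\|z-z_0\|_E^2\big\}.$$
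Because $|H_t-\ell|\le C\tau$, every maximising $z$ lies in $z_0+E/4$. Thus $H_{(0,q/2)}$ has a supergradient at $z+(q,0)$. Subtracting the tilt gives a supergradient of $H$ at $w+(q,0)$.

Every maximising $y$ therefore lies in a cube of $\mathcal L$, and (2) yields
$$|E|\gtrsim\theta\rho^{2n}.$$
Taking $q=0$ also gives a point $w^*=(p^*,e^*)$, with maximiser $x^*$, and a vector $\pi^*$ such that
$$H(w^*+w)\le H(w^*)+(x^*,\pi^*)\cdot w+C_1\tau\|w\|_E^2\qquad(w\in E/4).\tag{3}$$

*Step 3: Its projection on the shifts is large.* Let $E_p=\{p:(p,0)\in E\}$, and let $E_e\subset B_\rho$ be the projection of $E$ on the variable $e$. Then $|E|\le|E_p||E_e|$. There is a matrix $J$ with $\|(Je,e)\|_E=\|e\|_{E_e}$, and $\|J\|\le\Lambda^5$.

Let $Z$ be the set of maximisers defining $H(p^*+q,e^*)$ for $|q|\le\rho_1$, and let $Z'=Z+B_s$. Points of $Z$ are subgradients of the convex function $H(\cdot,e^*)$ on $p^*+E_p/8$. So (3) gives
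$$Z'\subset x^*+C\tau E_p^\circ.$$
By (2), $|E_p|\lesssim\rho^n/\theta$, and hence $|E_e|\gtrsim\theta^2\rho^n$.

For $x\in Z$ with tilt $q$, we have $H(w^*)-g_{e^*}(x)-p^*\cdot x\le q\cdot(x-x^*)\le C\tau$. By the Lipschitz bound,
$$g_{e^*}(x)+p^*\cdot x\ge H(w^*)-C\tau\qquad(x\in Z').\tag{4}$$

*Step 4: The skew part of $J$.* The set $Z'$ lies in a ball of radius $C\tau/\rho_1$. By (2) and averaging, some translate of $E_e/8$ meets it in a set $Y$ with $|Y|\gtrsim\theta^3\rho^n$.

Take $x_0,x_1,x_2\in Y$. For $(i,j)=(0,1),(1,2),(2,0)$, put $k_{ij}=x_i-x_j$ and $m_{ij}=(x_i+x_j)/2$. Regrouping the values of $u$ and $v$ gives
$$\sum g_{e^*+k_{ij}}(m_{ij})=\sum g_{e^*}(x_i)-\tfrac18\sum|k_{ij}|^2.$$
Use $m_{ij}$ as a competitor in (3) with $w=(Jk_{ij},k_{ij})$, sum, and apply (4). With $S=(J-J^\top)/2$, the result is
$$S(x_1-x_0)\cdot(x_2-x_0)=\sum Jk_{ij}\cdot m_{ij}\le C\tau.$$
By antisymmetry and bilinearity, $|Sk\cdot k'|\le C\tau$ for $k,k'\in\operatorname{conv}(Y-Y)$.

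Write the John ellipsoid of this body as $\{P[k]\le\tau\}$. Then $P\succeq I$ and $\det P\lesssim\theta^{-6}$, and $S=P^{1/2}OP^{1/2}$ with $\|O\|\le C$. Define
$$G[e]=C_1\tau\|e\|_{E_e}^2+|Se|^2+|e|^2.$$
We have $\|G\|\le\Lambda^{11}$ and $G\preceq P^{1/2}(CI+O^\top PO)P^{1/2}$. For $\gamma$ small enough, this gives
$$\det G\le C(\det P)^2\le C\theta^{-12}\Lambda^{1/10}.$$

*Step 5: The new pair.* In (3), take $w=(J(\xi-\eta),\xi-\eta)$ and the competitor $x^*+(\xi+\eta)/2$. Let $\tilde u,\tilde v$ be $u,v$ recentred at $x^*\pm e^*/2$, with $\frac12J[\cdot]$ added to both and suitable affine functions subtracted. Young's inequality for the term involving $S$ gives
$$\tilde u(\xi)-\tilde v(\eta)\le G[\xi-\eta]-\tfrac18(|\xi|^2+|\eta|^2),\qquad\tilde u(0)=\tilde v(0)=0,$$
for $\xi,\eta\in B_{\Lambda^{-6}}$. Optimising over this ball, set
$$\bar u(x)=\max_\xi\{\tilde u(\xi)-4G[x-\xi]\},\qquad\bar v(x)=\min_\eta\{\tilde v(\eta)+4G[x-\eta]\}.$$
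Then $\bar u$ and $-\bar v$ are $8G$-semiconvex and vanish at $0$, and $\bar u-\bar v\le-|x|^2/8$.

Since $\tilde u\le G[\cdot]$, a maximiser satisfies $G[\xi]\le9G[x]$, and the same holds for $\eta$. On $B_{\Lambda^{-13}}$, the optimisers therefore lie in $B_{\Lambda^{-7}}$. So on that ball $\bar u$ is also a maximum of translates of $\tilde u$ plus constants, and similarly for $\bar v$.

This has two consequences. Separating paraboloids for $(\bar u,\bar v)$ translate to separating paraboloids for $(\tilde u,\tilde v)$. Also, $\bar u-\frac12J[\cdot]$ and $\frac12J[\cdot]-\bar v$ are $\Lambda I$-semiconvex. Subtracting $\frac12J[\cdot]$ and rescaling $B_{\Lambda^{-13}}$ gives an $(8\Lambda,C\det G)$-pair. ∎

**Proof of Theorem 3:** Suppose first that $\Lambda\le\Lambda_0$. If no uniform $\delta$ existed, there would be normalised pairs $(u_j,v_j)$ that are not $1/j$-separated and converge locally uniformly to a pair $(u,v)$.

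The function $u-v+|x|^2/2$ has a strict maximum at $0$. Jensen's lemma and Alexandrov's theorem (Crandall et al., 1992, Appendix) give a point where both functions are twice differentiable and $D^2u+I\preceq D^2v$. Paraboloids with Hessian $D^2u+I/2$ touch $u$ strictly from above and $v$ strictly from below on some ball. These extrema persist for large $j$ on balls of half the radius, a contradiction.

Now let $\Lambda>\Lambda_0$, with $\Lambda_0$ large. Start from $D=\Lambda^n$ and repeatedly apply Lemma 3 with $\theta=D^{-1/24}$. During the first $j_0=\lceil100\log(2n)\rceil$ steps, the first parameter stays below $C\Lambda$. Thus $D'\le D^{0.99}$ as long as $D\ge\Lambda^{1/2}$.

Within $j_0$ steps, at total cost $\Lambda^{-14j_0}$, we reach $D\le\Lambda^{1/2}$. Since $M\succeq I$, this implies $M\preceq\Lambda^{1/2}I$. Subtracting $Q$ gives a pair with parameter $\Lambda^{1/2}$.

Repeat until the parameter is at most $\Lambda_0$. The product of all costs is at least $\Lambda^{-28j_0}$. ∎

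### 5.2 A quantitative theorem on sums

**Corollary 2.** Let $u$ and $-v$ be upper semicontinuous on $\mathbb R^n$, with values in $[-\infty,\infty)$. Suppose that $u(0)=v(0)=0$ and $u(\xi)-v(\eta)\le|\xi-\eta|^2$. Let $\kappa\in(0,1)$ and $\beta_n=1+C_0\log(2n)$.

Then paraboloids touch $u$ from above and $v$ from below at points of $B_{3\kappa}$, on balls of radius $c\kappa^{\beta_n}$ about those points. Their slopes there are at most $32\kappa$, and their Hessians satisfy $\|X\|,\|Y\|\le20$ and
$$X[z]-Y[z']\le20|z-z'|^2+2\kappa|z'|^2.\tag{5}$$

**Proof:** Let $\bar u(x)=\max_\xi\{u(\xi)-4|x-\xi|^2\}$ and $\bar v(x)=\min_\eta\{v(\eta)+4|x-\eta|^2\}$. Then $\bar u\le\bar v$, with equality at $0$, and the optimisers have norm at most $3|x|$.

Apply Theorem 3 to $(\bar u-\kappa|x|^2,\bar v)$, rescaled from $B_\kappa$, with $\Lambda=10/\kappa$. We obtain Hessians $Y+2\kappa I$ for $\bar u$ at some $x$, and $Y$ for $\bar v$, valid at radius $c\kappa^{\beta_n}$. By semiconvexity, both have norm at most $10$. The paraboloid for $\bar v$ translates to one for $v$.

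If $\xi$ is the optimiser for $x$, the slope at $x$ is $p=8(\xi-x)$, and similarly for $v$. For $|z'|<c\kappa^{\beta_n}$,
$$u(\xi+z)\le u(\xi)+p\cdot z+\tfrac12(Y+2\kappa I)[z']+4|z-z'|^2.$$
Define $X[z]=\min_{z'}\{(Y+2\kappa I)[z']+20|z-z'|^2\}$. The minimiser has $|z'|\le2|z|$, so $X$ has the required properties at half the radius. ∎

### 5.3 Proof of Theorem 1

We bound $u-V$; the other side is symmetric. Let $n=d+1$ and define $\eta$ by $\varepsilon=\eta^{4+12\beta_n}$. We may assume that $\eta$ is small. Freezing the coefficients for $t<0$ extends $V$ to $t\ge-1$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and let $0<\gamma<\eta$.

Let $R_\eta$ be a mollification of $R$ at scale $\eta$. For large $C$, the function $\varphi=R_\eta+C(T-t)/\eta+\gamma\langle x\rangle$ satisfies $\partial_t\varphi+F<-\varepsilon[\varphi]$. So $u-\varphi$ is maximal at $t=T$. Letting $\gamma\to0$ gives
$$u\le R+C\eta+C(T-t)/\eta.\tag{6}$$

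Write $z=(t,x)$, and let $(\hat z,\hat z')$ maximise
$$u(z)-\mu(T-t)-\gamma\langle x\rangle-V(z')-\eta^{-3}|z-z'|^2,\qquad\mu=C_2\eta.$$
Hölder continuity of $V$ gives $|\hat z-\hat z'|\le C\eta^2$.

Suppose that both times are below $T-\eta^2$. Extend $u$ and $V$ by $-\infty$ and $+\infty$ outside their domains. After recentring, subtracting affine functions and multiplying by $\eta^3$, Corollary 2 applies with $\kappa=\eta^4$. It gives test functions for $u$ and $V$ on balls of radius $\delta=c\eta^{4\beta_n}$, at points $C\eta^2$-close to each other.

Apart from the terms in $\mu$ and $\gamma$, their slopes have size $O(1/\eta)$ and differ by $O(\eta)$, and their Hessians are $\eta^{-3}X$ and $\eta^{-3}Y$. Glue the test function for $u$ to the constant $\sup u$ with a cutoff at scale $\delta$. This gives a global test function with $[\varphi]\le C\eta^{-3}\delta^{-3}$.

Now subtract the two viscosity inequalities, applying (5) to the columns of $\sigma$ at the two points. The running cost contributes $O(\eta^2)$. The drift and time derivatives contribute $O(\eta)$, and the diffusion contributes $O(\eta^{-3}\eta^4)$. Therefore
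$$\mu\le C\eta+C\varepsilon\eta^{-3}\delta^{-3}\le C\eta,$$
which is false for large $C_2$.

Both times are thus within $C\eta^2$ of $T$. By (6), the maximum is at most $C\eta$. Taking $z'=z$ and letting $\gamma\to0$ gives $u-V\le C\eta$. ∎

## 6 Lower bound

The agent's task will be to keep reporting a point of a given set close to the true state. Truthful reports achieve this forever in continuous time. In discrete time, a small error is unavoidable. We show how the adversary can magnify the error by an arbitrarily large factor $K$ while the dimension grows only by an absolute factor.

### 6.1 Tracking games

**Definition 4 (Tracking game).** A tracking game consists of a nonempty closed set $\Sigma\subset\mathbb R^n$ and sets of moves $\mathcal D(\hat x)\subset\mathbb R^n$ for $\hat x\in\Sigma$. We require that:

1. both are periodic in each coordinate, with rational period;
2. the sets $\mathcal D(\hat x)$ contain $0$ and are uniformly bounded in cardinality and norm;
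3. for $k\in\mathcal D(\hat x)$, we have $\hat x+\lambda k\in\Sigma$ for all sufficiently small $|\lambda|$.

Fix a large integer $K$. Let $\zeta$ be a standard Gaussian, replaced by $0$ when its modulus exceeds $\sqrt K$. In a round with tolerance $s$, the agent reports $\hat x\in\Sigma$ with $|\hat x-x|_\infty\le s$. The adversary picks $k\in\mathcal D(\hat x)$, and the state becomes $x+\zeta k$, with a fresh $\zeta$. The round lasts time $\mathbf E\zeta^2$. Play ends when the agent stops or has no legal report.

The game is *$(s,\Lambda)$-breakable* if, from every state, the adversary can keep the expected duration at most $\Lambda s^2$ against every randomised, history-dependent agent.

**Lemma 4 (Base game).** Some tracking game in $\mathbb R^2$ is $(1/100,C)$-breakable, with $C$ absolute.

**Proof:** Let $\Sigma$ be the union of the translates of $[0,3]\times\{0\}$ and $\{0\}\times[-1,2]$ by the lattice $\{(i,j)\in\mathbb Z^2:i\equiv2j\bmod5\}$. Each endpoint of a segment is interior to a perpendicular segment. At each point, allow $0$ and the coordinate vector of every segment to which the point is interior.

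On every horizontal or vertical line, each interval of length $6$ contains an interval of length $1/2$ at sup-distance more than $1/100$ from $\Sigma$. A nonzero move therefore ends play with probability bounded below. ∎

**Lemma 5 (Amplification).** Suppose that a tracking game in $\mathbb R^n$, $n\ge2$, is $(s,\Lambda)$-breakable, where $s\ge1/100$ is rational and $K^8\le\Lambda\le K^9$. If $K\ge K_0$, then some tracking game in dimension at most $100n$ is $(Ks,C\Lambda)$-breakable. Here $C$, $K_0$ and the bounds on the new moves depend only on $n$ and the bounds on the old moves.

**Proof:** Divide lengths and noise by $Ks$. The new tolerance is $1$, and $|\zeta|\le CK^{-1/2}$. The old game has tolerance $1/K$ and can be ended in expected time $\Lambda/K^2$. Put
$$\ell=K^2,\qquad\gamma=K/\Lambda,\qquad\beta=\gamma\ell,\qquad\nu=2n+2,\qquad G=3\nu+1.$$

*Step 1: Charts and memory.* Add variables $z\in\mathbb R^n$ and $z_0,z_*,y\in\mathbb R$. Write $w=(x,z,z_0,z_*)\in\mathbb R^\nu$ and
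$$Q(w)=\gamma z_0(x\cdot z-\ell z_*).$$
A *chart* $\alpha$ consists of a centre $w^\alpha\in(\mathbb Z/10\ell\mathbb Z)^\nu$, a slope $p^\alpha\in\beta\mathbb Z^\nu\cap[-2,2]^\nu$, and a constant $c^\alpha\in\beta\mathbb Z\cap[0,10G)$. On its domain $|w-w^\alpha|_\infty\le2\ell$, taken modulo $10\ell$, define
$$\varphi_\alpha(w)=c^\alpha+p^\alpha\cdot(w-w^\alpha)+Q(w-w^\alpha).$$
Then $|D\varphi_\alpha|_\infty\le3$ and $\|D^2\varphi_\alpha\|\le C\beta$.

There are at most $K^{10\nu+7}$ charts, so each can be encoded by $10\nu+7$ digits in base $K$. Add two *banks* of variables. Each has one flag, read modulo $10$, and $10\nu+7$ registers, read modulo $10K$. The total dimension is $42n+59\le100n$.

A bank *displays* $\alpha$ if its flag is within $3$ of $0$ and each register is within $3$ of ten times the corresponding digit. It *certifies* a point if it displays a chart $\alpha$ whose domain contains $w$, and
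$$|\varphi_\alpha(w)-y|\le2G\pmod{10G}.$$
The new set $\Sigma'$ consists of the points with $x\in\Sigma$ that are certified by some bank.

*Step 2: Moves.* Suppose that a bank certifies the report with chart $\alpha$. Allow $0$ and the coordinate vectors of the other bank. If $\hat w$ is interior to the domain of $\alpha$, also allow the moves $(k_w,\,D\varphi_\alpha(\hat w)\cdot k_w)$ in $(w,y)$, where $k_w$ is either

- a *copy* $(k,0,0,0)$, with $k\in\mathcal D(\hat x)$; or
- a *bet* $\big(0,\ \pm\mathbf e_i,\ 1,\ \pm(\hat x_i-x_i^\alpha)/\ell\big)$, with $1\le i\le n$.

The function $\varphi_\alpha$ is affine on the line through $\hat w$ in each of these directions. Hence this is a tracking game.

*Step 3: Changing the chart.* A symmetric walk with small steps on a circle of length $l$ enters a given arc of length $1$ in expected time at most $l^2$.

Call a bank *blank* if its true flag is within $1/2$ of $5$. A blank bank certifies no legal report. All legal reports are then certified by the other bank, with a single chart, since registers displaying different digits are at distance at least $4$. Initially, the adversary always moves the flag opposite to a certifying bank. This makes one bank blank in expected time $C$.

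Suppose that one bank is blank and that every legal report satisfies the domain condition and inequality of a chart $\alpha'$. The adversary can *switch* to $\alpha'$ as follows.

1. Move each register of the blank bank to within $1/2$ of its target.
2. Until the old bank is blank, move the old flag if the new bank certifies the report, and move the new flag otherwise.

The second alternative occurs only while the true new flag is farther than $2$ from $0$. So a switch takes expected time at most $CK^2$. It leaves $(w,y)$ unchanged.

For the current chart and the true state, put
$$g=\varphi_\alpha(w)-y\in(-5G,5G],\qquad P=D\varphi_\alpha(w).$$
At a legal report, the value of $g$ differs from the true value by at most $G$. Thus $|g|\le3G$ whenever play can continue. We use two kinds of switch, both centred at an integer point nearest to $w$.

- A *restart* uses slope $0$ and a constant that makes $|g|\le C\beta$. Every legal report satisfies the new inequality.
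- A *recentring*, used when $|P|_\infty<1$, takes the slope nearest to $P$. Within sup-distance $1$ of $w$, we have $|D\varphi_{\alpha'}-D\varphi_\alpha|\le C\beta$. Choose the constant so that $\varphi_{\alpha'}-\varphi_\alpha$ lies there in $[-C\beta,0]$ if $g\ge0$, and in $[0,C\beta]$ otherwise.

If $g\ge0$, legal reports have values in $[-G,2G]$, so they satisfy the new inequality after a recentring. The case $g<0$ is symmetric. A recentring changes $g$ and $P$ by at most $C\beta$.

*Step 4: The strategy.* Begin with a restart. Let $A=12G$, and let $P_x$ be the $x$-block of $P$. Keep a reference offset $\bar e$, set to $AP_x$ after each restart. In a regular round, let $e=x-\hat x$.

- If $|e-\bar e|_\infty\le1/K$, then $\hat x$ is legal for the virtual old state $x-\bar e$. Copy the move of the old breaking strategy.
- Otherwise, place a bet whose coordinate and sign satisfy $\pm(e_i-\bar e_i)>1/K$.

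After the round, restart if $|P|_\infty\ge1$. If not, recentre if $|w-w^\alpha|_\infty\ge\ell$. Then *reset* $\bar e$ to $AP_x$ if $|AP_x-\bar e|_\infty\ge1/(2K)$. Whenever $\bar e$ is set, begin the old strategy afresh.

*Step 5: Duration.* Truncate play after any finite number of rounds. Let $\Lambda t_1$ and $\Lambda t_2$ be the expected times spent on bets and copies. Let $N_1,N_2,N_3$ be the expected numbers of recentrings, resets and restarts after the first.

Between switches, $w$ is a martingale with bounded variance rate. Hence
$$N_1\le C\Lambda(t_1+t_2)/\ell^2,\qquad\beta N_1\le C(t_1+t_2)/K.\tag{7}$$

A copy changes $g$ and $P$ by $\zeta\,O(\beta)$ and leaves $P_x$ unchanged. A bet gives
$$\Delta g=\zeta\,O(\beta)\pm\gamma e_i\zeta^2,\qquad\Delta P=\zeta\,O(\beta)\pm\gamma\zeta^2(\mathbf e_i,0,0,0).$$
In all cases, the coefficients are determined before $\zeta$ is drawn.

Consider the bounded potential $\Phi=g-A|P|^2/2$. Note that $\beta^2\le1/(K^2\Lambda)$. During bets, the drift of $\Phi$ per unit time is at least
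$$\pm\gamma(e_i-AP_{x,i})-C\beta^2\ge\frac1{2\Lambda}-C\beta^2.$$
During copies, it is at least $-C\beta^2$. A recentring loses at most $C\beta$. A restart gains at least $1$, since $\Phi\le4G-6G$ just before it. With (7), we obtain
$$t_1/2+N_3\le C+C(t_1+t_2)/K.\tag{8}$$

Next consider $|AP_x-\bar e|^2$. Its drift is at most $C/\Lambda$ during bets and zero during copies. A recentring adds at most $C\beta/K$, and a reset removes at least $1/(4K^2)$. Therefore
$$N_2\le CK^2t_1+C(t_1+t_2).\tag{9}$$

Finally, $x$ moves only during copies. Each run of the old strategy is thus a legitimate play of the old game, so
$$t_2\le(1+N_2+N_3)/K^2.\tag{10}$$

For large $K$, inequalities (8)–(10) give $t_1+t_2+N_3\le C$. By (7), the switches take expected time at most $CK^2(1+N_1+N_3)\le C\Lambda$. These bounds do not depend on the truncation, which proves the lemma. ∎

### 6.2 Proof of Theorem 2

Take $K=\lfloor h^{-1/(2m+9)}\rfloor$. Start from Lemma 4 with $\Lambda=K^8$, and apply Lemma 5 $m$ times. For small $h$, this gives a $(K^m/100,\,CK^8)$-breakable game in dimension at most $2\cdot100^m$. Any remaining coordinates of $\mathbb R^d$ are left unused.

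Scale $\Sigma$ and the noise by $\sqrt h$. The tolerance becomes
$$\bar s=K^m\sqrt h/100\ge c\,h^{9/(4m+18)},$$
and the expected duration is at most $CK^{2m+8}h\le C/K$.

Let $\Gamma$ be a lattice of periods. List the moves at $\hat x$ as $k_1,\dots,k_J$, allowing repetitions. Let $\mathcal U$ be the closure of the set of tuples $(\hat x,k_1,\dots,k_J)$ with $\hat x\in\Sigma$ in one period cell. Define
$$\Xi=\{1,\dots,J\},\qquad\sigma=k_\xi,\qquad r=\min\{1,\operatorname{dist}(x-\hat x,\Gamma)\},\qquad b=0,\qquad R=0.$$
Assumption 1 holds with $L$ depending only on $m$. By continuity of the one-step costs, taking the closure does not change $V_h$.

*Continuous time.* Let $v(t,x)=(1-t)\min\{1,\operatorname{dist}(x,\Sigma)\}$. At $x$, choose the action belonging to a nearest point $\hat x\in\Sigma$. Then $\partial_tv+r=0$. By Definition 4, $v(t,x+\lambda k)\le v(t,x)$ for every $k\in\mathcal D(\hat x)$ and small $|\lambda|$.

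Every test function touching $v$ from below therefore satisfies $D^2\varphi[k]\le0$. So $v$ is a supersolution, and comparison gives $V(0,x_0)=0$ for $x_0\in\Sigma$.

*Discrete time.* If the report is within tolerance modulo $\Gamma$, the adversary follows the breaking strategy. Otherwise it plays the zero move, and the agent pays at least $\bar sh$ for that step. This strategy is available in both discretisations.

The true and truncated Gaussians agree at all steps except with probability at most $2e^{-K/2}/h=o(1)$. The expected fraction of steps within tolerance is therefore $o(1)$. Hence $V_h(0,x_0)\ge\bar s/2$. ∎

## 7 Limitations

The two absolute constants in Corollary 1 are far apart, and the prefactor in Theorem 1 is not explicit in $d$. The lower bound is a worst-case statement: its instance depends on $h$, although the bounds on its data do not.

Our adversary may change its parameter over time, which is the rectangular model described by the robust HJB equation. Static parametric uncertainty is a different problem. We also do not address the statistical cost of solving the discretised RMDP.

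## 8 Conclusion

For CT-RMDPs with bounded Lipschitz data, the optimal order of time discretisation is $\Theta(1/\log d)$. Discrete-time guarantees therefore transfer to continuous time with polynomially many steps in each fixed dimension. Unlike in non-robust control, the degree of the polynomial must grow with the dimension, and it grows logarithmically.

## A Supporting lemmata

### A.1 Proof of Lemma 1

Let $\Phi$ be the convex envelope of $-f$ plus $|y|^2/2$, and let $\tau=s^2/n$. Define the compact set
$$P=\{q+y:\ q\in B_{\rho_1},\ y\text{ maximises }f(y)+q\cdot y\}.$$
Maximisers satisfy $(q-q')\cdot(y-y')\ge0$. Hence $q+y\mapsto q$ is a well-defined $1$-Lipschitz map of $P$ onto $B_{\rho_1}$, and $|P|\ge|B_{\rho_1}|$.

For $p=q+y_0\in P$, the function
$$U_p(y)=\Phi(y)-\Phi(y_0)-p\cdot(y-y_0)$$
is $|y-y_0|^2/2$ plus a nonnegative convex function vanishing at $y_0$.

Let $m(p)$ and $\operatorname{Cov}(p)$ be the mean and covariance of the probability density proportional to $e^{(p\cdot y-\Phi(y))/\tau}$ on $B_{1/4}$. Along each ray from $y_0$, this density is a Gaussian times a nonincreasing function. Thus $|m(p)-y_0|^2\le n\tau=s^2$, and $m(P)\subset Z+B_s$.

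The map $m$ is the gradient of a smooth strictly convex function. It is therefore injective, and its derivative is $\operatorname{Cov}/\tau$. By change of variables, some $p\in P$ has $\det\operatorname{Cov}(p)\le\theta\tau^n$.

By Chebyshev's inequality, half the mass then lies in a set of volume $C(\theta\tau^n)^{1/2}$. Since $U_p\ge0$, it follows that $\int e^{-U_p/\tau}\le C(\theta\tau^n)^{1/2}$. The convex set $S=\{U_p\le\tau\}$ thus has volume at most $C(\theta\tau^n)^{1/2}$ and diameter at most $C\sqrt\tau$. John's theorem gives an invertible matrix $A$ with
$$S\subset y_0+AB_1,\qquad\|A\|^2\le C\tau,\qquad(\det A)^2\le C\theta\tau^n.$$

Subtract from $f-|\cdot|^2/2$ an affine function so that it is at most $-U_p$, with equality at $y_0$. Call its value at $y_0+Az$ by $\psi(z)$. Then $\psi(0)=0$ and $\psi<-\tau$ for $1<|z|\le2$. So $\psi+\tau|z|^2/4$ attains its maximum over $B_2$ at some $z_1\in B_1$.

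Put $y_1=y_0+Az_1$, and choose a member of the family defining $f$ that attains the maximum at $y_1$. For its shift $e$,
$$u(y_1+Az)-v(y_1-e+Az)\le\text{affine}(z)-\tau|z|^2/4\qquad(z\in B_1),$$
with equality at $0$.

Multiplying by $4/\tau$ and subtracting the affine function gives a pair. Each semiconvexity matrix $M$ becomes $4A^\top MA/\tau$, so this is a $(C\Lambda,C\theta D)$-pair. Moreover, $4\Lambda A^\top A/\tau\succeq I$. The least singular value of $A$ is therefore at least $\Lambda^{-7}$, which is the claimed cost. ∎

### A.2 Proof of Lemma 2

We begin with two observations.

First, if $\xi$ is a supergradient of $H_t$ at $z$ and $w$ is a maximiser, then $\xi\in\partial\Psi(w-z)$. By monotonicity of $\partial\Psi$ and (1), two pairs carrying the same label satisfy
$$(\xi-\xi')\cdot(z-z')\le(\xi-\xi')\cdot(w-w')\le5\tau.\tag{11}$$

Second, let $\Psi_1$ be a kernel with $\mathcal E'+\operatorname{dom}\Psi_1\subset\mathcal E$. Replacing $H_t(z)$ by $\max_k\{H_t(z+k)-\Psi_1(k)\}$ on $\mathcal E'$ amounts to replacing $\Psi$ by its infimal convolution with $\Psi_1$. This creates no new labels, since a supergradient of the new function at $z$ is one of the old function at $z+k$, for each maximiser $k$. It also preserves the subspace $\mathcal V$ of directions in which $H_0$ has a constant derivative on the ellipsoid.

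*The iteration.* We maintain a kernel, an ellipsoid and a height $h$ such that $H_0$ is within $h$ of an affine function. Initially, $\Psi$ is the convex indicator of $\{0\}$, $\mathcal E=B_1$ and $h=1$. Fix a small $\epsilon=\epsilon(N,\gamma)$ and iterate while $\tau\le\epsilon^3h$. Until the final paragraph, $c,C$ depend only on $N$.

At each step, normalise so that $\mathcal E=B_1$, $h=1$ and the affine function is zero. Then $|H_t-H_0|\le\epsilon^3$, and the bound in (11) is at most $5\epsilon^3$.

Apply the second observation with the kernel $200|k|^2$ on $B_{1/2}$ and with $\mathcal E'=B_{1/8}$. All maximisers $z+k$ lie in $B_{1/4}$, so the new functions are maxima of paraboloids over this fixed set. After rescaling, we may assume that every $H_t$ is $C$-Lipschitz and $CI$-semiconvex on $B_1$.

*Case 1: Convexity fails.* Suppose that on some segment $[z_0,z_1]\subset B_{1/2}$, the function $H_0$ exceeds its chord by more than $\epsilon^2$. Put $k=z_1-z_0$ and use
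$$\Psi_1(\lambda k)=\lambda\big(H_0(z_1)-H_0(z_0)\big)\quad(0\le\lambda\le1),\qquad\mathcal E'=z_0+B_{c\epsilon^2}.$$
For $t=0$, every maximising $\lambda$ is interior throughout $\mathcal E'$. The new function therefore has constant derivative in the direction $k$, which was not in $\mathcal V$. We may take $h'=\epsilon^2$.

Since $\dim\mathcal V$ increases, this case occurs at most $N$ times.

*Case 2: Otherwise.* By Carathéodory's theorem, $H_0$ is within $N\epsilon^2$ of its convex envelope $\Phi$ on $B_{1/2}$. Define
$$\Delta(y,\xi)=\Phi(y)-\xi\cdot y-\min_{y'\in B_{1/2}}\{\Phi(y')-\xi\cdot y'\},\qquad S(\xi,\eta)=\{y\in B_{1/2}:\Delta(y,\xi)\le\eta\}.$$
If $\xi$ is a supergradient of $H_t$ at $z\in B_{1/2}$, semiconvexity gives
$$H_t(z+\epsilon(y-z))\ge H_t(z)+\epsilon\,\xi\cdot(y-z)-C\epsilon^2.$$
Convexity of $\Phi$ then gives $\Delta(z,\xi)\le C\epsilon$.

For each label $a$ carried in $B_{1/2}$, fix one carrying pair $(z_a,\xi_a)$. We have the identity
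$$\Delta(z,\xi_a)+\Delta(z_a,\xi)=\Delta(z,\xi)+\Delta(z_a,\xi_a)+(\xi-\xi_a)\cdot(z-z_a).$$
With (11), it shows that
$$\Delta(z,\xi_a)\le C\epsilon\quad\text{whenever $a$ is carried at }z\in B_{1/2}.\tag{12}$$

Put $\eta_i=\kappa^i\epsilon$ for $1\le i\le m+1$, where $\kappa=\kappa(N)$ and $m=m(N,\gamma)$ are large. The coordinate second differences of the bounded convex function $\Phi$, at step $\sqrt\epsilon$, have integral at most $C\epsilon$ over $B_{1/4}$. By Markov's inequality, there is $z^*\in B_{1/4}$ where all of them are at most $C\epsilon$ and
$$\sum_a\frac{\mathbf 1\{z^*\in S(\xi_a,\eta_i)\}}{|S(\xi_a,\eta_i)|}\le Cm|\mathcal L|\qquad(1\le i\le m+1).\tag{13}$$
Since $\Delta\ge0$, the bound on second differences implies, for every $\xi$ and $j$,
$$\Delta(z^*\pm\sqrt\epsilon\,\mathbf e_j,\xi)\le2\Delta(z^*,\xi)+C\epsilon.\tag{14}$$

Let $v_i$ be the supremum of $|S(\xi,\eta_i)|$ over the sections containing $z^*$. By (14), $c\epsilon^{N/2}\le v_1\le\dots\le v_{m+1}\le C$. So some $i\le m$ has $v_{i+1}\le C\epsilon^{-N/m}v_i$.

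Choose $\bar\xi$ with $z^*\in S(\bar\xi,\eta_i)$ and $|S(\bar\xi,\eta_i)|\ge v_i/2$. Let $\bar z+E$ be the John ellipsoid of $S(\bar\xi,3\eta_i)$. Set
$$\mathcal E'=\bar z+E/2,\qquad h'=4\eta_i.$$
Then $|\mathcal E'|\ge cv_i$, and by (14) the inradius of $\mathcal E'$ is at least $c\sqrt\epsilon$.

Suppose that $a$ is carried at $z\in\mathcal E'$. The affine function $\Delta(\cdot,\xi_a)-\Delta(\cdot,\bar\xi)$ is at least $-3\eta_i$ on $z+E/2$. By (12), it is at most $\eta_i$ at $z$. Since $z^*-z\in(N+\frac12)E$, we get
$$\Delta(z^*,\xi_a)\le(8N+6)\eta_i\le\eta_{i+1}.$$
Now (13) gives
$$|\mathcal L'|\le Cm\,v_{i+1}|\mathcal L|\le Cm\,\epsilon^{-N/m}|\mathcal E'|\,|\mathcal L|.$$

*Conclusion.* Choose $m>2N/\gamma$, and then choose $\epsilon$ small. In Case 2, we have $\epsilon\le h'/h\le4\kappa^m\epsilon<1/2$. The ratio $|\mathcal L|/|\mathcal E|$ is multiplied by at most $(h'/h)^{-\gamma}$, and the inradius by at least $(h'/h)^{1/2+\gamma}$.

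All occurrences of Case 1 together cost only a constant depending on $N$ and $\gamma$. The iteration stops with $\tau\le h\le\tau/\epsilon^3$. Multiplying the estimates proves the lemma. ∎
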